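# Sharp paving bounds for the average block Kaczmarz method under t-product

Claude

*Autonomous unpublished manuscript*

**Abstract** The step size of the tensor randomized extended average block Kaczmarz method is limited by the spectral norms of its blocks. We ask how small the best partition can make these norms when the tube length $N_3$ grows. Suppose that the horizontal slices have spectral norm at most $1$ and the tensor has squared spectral norm at most $L$, where $L\ge1$. For every integer $k\ge1$ and $0<\epsilon<1$, we prove that $C(k,\epsilon)LN_3^{1/k}$ blocks suffice for squared block norms at most $k+\epsilon$, whatever the other two dimensions are. If $L\ge k+1$, order $LN_3^{1/k}$ blocks may be needed to get below $k+1$. With $\lceil L\rceil$ blocks and $L\ge\ln N_3$, the worst-case optimum is $(1+o(1))\ln N_3/\ln\ln N_3$. The upper bounds are existence results, and the blocks may differ in size.

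**Keywords** Tensor systems · Block Kaczmarz · T-product · Multi-paving

## 1 Introduction

The t-product [2] lets a third-order tensor act as a linear operator. Deblurring and related problems then take the form

$$\mathcal A*\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb R^{N_1\times N_2\times N_3},\quad \mathcal B\in\mathbb R^{N_1\times K\times N_3},\tag{1}$$

and noise usually makes (1) inconsistent.

For matrices, Strohmer and Vershynin [3] proved linear convergence of the randomized Kaczmarz method. Needell and Tropp [4] tied the performance of its block version to the quality of the row partition, or *paving*. Necoara [5] replaced block pseudoinverses by averages with long steps. Du, Si and Sun [7] combined averaging with the extended method of Zouzias and Freris [6] for inconsistent systems.

Ma and Molitor [8] carried the randomized Kaczmarz method over to (1). An, Liang, Jiao and Liu [1] then introduced the tensor randomized extended average block Kaczmarz (TREABK) method. For a partition $\{\mathcal I_i\}$ of the horizontal slices, their analysis contains the factor

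$$1-\frac{(2\alpha-\alpha^2\beta_{\mathcal I})\,\sigma_{\min}^2(\mathrm{bcirc}(\mathcal A))}{\|\mathcal A\|_F^2},\qquad \beta_{\mathcal I}=\max_i\frac{\|\mathcal A_{\mathcal I_i,:,:}\|_2^2}{\|\mathcal A_{\mathcal I_i,:,:}\|_F^2}.$$

One therefore wants few blocks with small spectral norms. In [1] the partition is given in advance. A good partition must serve all $N_3$ Fourier slices at once, which raises a question: *how many blocks does a tensor need before its block norms become small, and how does this number depend on $N_3$?*

Normalize the horizontal slices to spectral norm at most $1$, and let $\|\mathcal A\|_2^2\le L$. Write $\Psi(N_3,L,s)$ for the largest squared block norm in the best partition into $s$ blocks, for the worst such tensor. For matrices, Marcus, Spielman and Srivastava [9] give $\Psi(1,L,s)\le(1+\sqrt{L/s})^2$. For tensors, the closest results lie at opposite ends of the range.

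- The multi-paving theorem of Ravichandran and Srivastava [10] gives $\Psi\le1+\epsilon$ with $O(L^2N_3/\epsilon^2)$ blocks.
- The higher-rank Kadison–Singer theorem of Kathuria [11] gives $\Psi=O(L/s+\ln(2N_3))$. This bound stays of order $\ln N_3$ however many blocks are used.

We show that a staircase lies between them. For every integer $k\ge1$ and $0<\epsilon<1$,

$$\begin{aligned}\Psi&\le k+\epsilon&&\text{if } s\ge C(k,\epsilon)\,LN_3^{1/k},\\ \Psi&\ge k+1&&\text{if } s\le \frac{LN_3^{1/k}}{44(k+1)}\ \text{ and }\ L\ge k+1.\end{aligned}\tag{2}$$

Thus, for $L\ge4$, the target $1.9$ costs order $LN_3$ blocks, the target $2.1$ costs order $L\sqrt{N_3}$, and the target $3.1$ costs order $LN_3^{1/3}$. With fewer blocks we determine the leading constant. If $\lambda=\ln(s\ln N_3/L)\to\infty$, $\lambda=o(\ln N_3)$ and $L\ge\lambda^{-1}\ln N_3$, then

$$\Psi=(1+o(1))\,\frac{\ln N_3}{\lambda}.\tag{3}$$

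When the rows of each Fourier slice are unit vectors that are pairwise parallel or orthogonal, this is a coloring problem. There the exponent $1/k$ is familiar from Erdős and Lovász [12] and from frugal coloring [13]. In general, arbitrarily many small inner products can add up to a large norm. Bourgain and Tzafriri [14] paved matrices with small entries, but their smallness condition depends on the dimension.

We treat large inner products by the local lemma and small ones by [11]. Applying the two tools in succession would multiply their numbers of colors. The main step is a construction with color lists in which the same colors serve both purposes. We also borrow the stratification of entries from Harvey [15], and a sunflower reduction of the kind used in defective hypergraph coloring [16].

Section 2 collects notation and quoted results. Section 3 constructs the partitions and applies them to the iteration. Section 4 gives the matching examples, and Section 5 concludes.

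## 2 Notations and preliminaries

### 2.1 Notations

Let $[n]=\{1,\dots,n\}$. Tensor notation follows [1]; in particular $\|\mathcal A\|_2=\|\mathrm{bcirc}(\mathcal A)\|_2$. For a matrix $H$, we write $\|H\|$ for the spectral norm and $H[S]$ for the principal submatrix on $S$. The semidefinite order is $\preceq$. Parts of a partition may be empty. When a family of $N$ matrices is under discussion, we put $\ell=\ln N$.

### 2.2 Preliminaries

The Fourier slices of $\mathcal A$ are

$$\hat A_\omega=\sum_{j=1}^{N_3}e^{-2\pi\mathrm i\omega(j-1)/N_3}\mathcal A_{:,:,j},\qquad 0\le\omega<N_3.$$

The matrix $\mathrm{bcirc}(\mathcal A)$ is unitarily equivalent to their direct sum [2]. With $G^\omega=\hat A_\omega\hat A_\omega^*$, this gives

$$\|\mathcal A_{\mathcal I,:,:}\|_2^2=\max_\omega\|G^\omega[\mathcal I]\|.\tag{4}$$

**Definition 1** For $L\ge1$, let $\mathbb T(N_3,L)$ consist of all real tensors of tube length $N_3$, with arbitrary $N_1$ and $N_2$, such that $\|\mathcal A_{i,:,:}\|_2\le1$ for all $i$ and $\|\mathcal A\|_2^2\le L$. Put

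$$\Psi(N_3,L,s)=\sup_{\mathcal A\in\mathbb T(N_3,L)}\ \min_{\mathcal I_1\sqcup\dots\sqcup\mathcal I_s=[N_1]}\ \max_i\|\mathcal A_{\mathcal I_i,:,:}\|_2^2 .$$

**Definition 2** Hermitian matrices $H^1,\dots,H^N$ on a common finite index set are *$L$-bounded* if, for all $\omega,i,j$,

$$H^\omega_{ii}=0,\qquad |H^\omega_{ij}|\le1,\qquad \|H^\omega\|\le L,\qquad \sum_{j'}|H^\omega_{ij'}|^2\le L.$$

Given a threshold $\delta$, we write $H^\omega=D^\omega+E^\omega$, where $D^\omega$ keeps the entries of modulus greater than $\delta$ and $E^\omega$ keeps the rest.

We will use repeatedly that the norm of a Hermitian matrix is at most its largest absolute row sum.

**Lemma 1** [11, Theorem 1.1] *There is an absolute constant $c_0$ with the following property. If finitely many positive semidefinite matrices $X_i$ satisfy $\sum_iX_i=I$, $\|X_i\|\le\eta$ and $\operatorname{rank}X_i\le N$, then there are signs $\chi_i=\pm1$ with $\|\sum_i\chi_iX_i\|\le c_0\sqrt{\eta\ln(2N)}$.*

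**Lemma 2** (Local lemma) *Consider finitely many events $F$, each determined by a nonempty set $v(F)$ of variables from an independent family. Suppose that $0<x\le1/2$ and*

$$\sum_{F:\,i\in v(F)}\mathbb P(F)\,e^{2x|v(F)|}\le x\quad\text{for every variable } i.\tag{5}$$

*Then with positive probability none of the events occurs.*

*Proof* Put $x_F=\mathbb P(F)e^{2x|v(F)|}\le1/2$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, the product of $1-x_{F'}$ over the events sharing a variable with $F$ is at least $e^{-2x|v(F)|}$. Hence $\mathbb P(F)\le x_F\prod(1-x_{F'})$, which is the hypothesis of the general local lemma [17, Lemma 5.1.1]. □

**Lemma 3** (Baranyai [18]) *For positive integers $n$ and $h$, there are $\binom{nh-1}{h-1}$ partitions of $[nh]$ into sets of size $h$ such that every $h$-element subset occurs in exactly one of them.*

## 3 The partitions for the tensor average block Kaczmarz algorithm

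We first put Lemma 1 in a form that leaves many choices open. The normalization in the proof follows an idea of Akemann and Weaver [19].

**Lemma 4** *Let $N\ge2$. Let $P^1,\dots,P^N$ be positive semidefinite matrices with diagonal entries at most $\eta$, where $\eta>0$, and norms at most $\Lambda$. Suppose their index set is divided into $m$ batches. For each integer $M\ge1$, every batch can be divided into $M$ cells so that each union $U$ of one cell per batch satisfies*

$$\max_\omega\|P^\omega[U]\|\le C_0\,(\Lambda/M+m\eta\ell),\qquad C_0=(2+2c_0)^2.$$

*Proof* Write $P^\omega$ as the Gram matrix of vectors $z_i^\omega$, and put $X_i=\bigoplus_\omega z_i^\omega(z_i^\omega)^*$. Then $\|X_i\|\le\eta$, $\operatorname{rank}X_i\le N$, and $\|\sum_{i\in U}X_i\|=\max_\omega\|P^\omega[U]\|$.

Fix a batch and let $T$ be the sum of its $X_i$. The matrices

$$Y_i=(T+M\eta\ell I)^{-1/2}X_i(T+M\eta\ell I)^{-1/2}$$

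have norm at most $1/(M\ell)$, and their sum is at most $I$.

Take any subfamily with sum at most $aI$. Add positive rank-one matrices of norm at most $1/(M\ell)$ until the sum is $aI$. Apply Lemma 1 after dividing by $a$, and discard the added matrices. This splits the subfamily into two parts, each with sum of norm at most

$$\frac a2+c_0\sqrt{\frac a{2M}}\le\Big(\sqrt{\frac a2}+\frac{c_0}{2\sqrt M}\Big)^2.$$

Start from $a=1$ and perform $d=\lfloor\log_2M\rfloor$ rounds. We obtain at most $M$ cells, each with sum of norm at most $(2^{-d/2}+2c_0/\sqrt M)^2\le C_0/M$. Hence the $X_i$ in any cell sum to at most $C_0(T/M+\eta\ell I)$. Summing over the batches proves the claim. □

The next lemma makes the rows of $E^\omega$ short while avoiding a prescribed family of events.

**Lemma 5** *Let $N$ be sufficiently large, and let $H^1,\dots,H^N$ be $L$-bounded with $1\le L\le\ell^2$. Let $\delta^2=2^{-\nu_0}$ for an integer $0\le\nu_0\le\ell-1$. Color the indices independently and uniformly with $r$ colors, and suppose $N^{-2}\le x\le1/(2r)$. Let $\mathscr F$ be a finite family of events for which the sums in (5) are at most $x/2$.*

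*Then some coloring avoids $\mathscr F$ and satisfies, for every color class $S$, every $i\in S$ and every $\omega$,*

$$\sum_{j\in S}|E^\omega_{ij}|^2\le\frac{8L}r+16\ell\delta^2,\qquad \|E^\omega[S]\|\le L+\frac{4L}{r\delta^2}+40\ell.\tag{6}$$

*Proof* For each integer $\nu\ge0$ put

$$\Gamma_\nu=\Gamma^\omega_\nu(i)=\{j:2^{-\nu-1}<|H^\omega_{ij}|^2\le2^{-\nu}\}.$$

Then $\sum_\nu2^{-\nu}|\Gamma_\nu|\le2L$. Let $Z_\nu$ count the elements of $\Gamma_\nu$ that have the color of $i$. For each nonempty $\Gamma^\omega_\nu(i)$, add the event

$$F:\quad Z_\nu>4|\Gamma_\nu|/r+2\nu+6\ell,\qquad v(F)=\{i\}\cup\Gamma_\nu .$$

Since $\mathbb Ee^{Z_\nu}\le e^{2|\Gamma_\nu|/r}$ and $2x\le1/r$, Markov's inequality gives $\mathbb P(F)e^{2x|v(F)|}\le e^{1-2\nu}N^{-6}$.

By the symmetry of $|H^\omega_{ij}|$, an index is involved in at most $N(1+2^{\nu+1}L)$ added events of level $\nu$. The added events therefore contribute at most $12LN^{-5}\le x/2$ to (5). By Lemma 2, some coloring avoids both them and $\mathscr F$.

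For this coloring,

$$\sum_{j\in S}|E^\omega_{ij}|^2\le\sum_{\nu\ge\nu_0}2^{-\nu}Z_\nu\le\frac{8L}r+\delta^2(4\nu_0+4+12\ell),$$

which gives the first bound. Since $\sum_{\nu<\nu_0}|\Gamma_\nu|\le L/\delta^2$, we also have

$$\sum_{j\in S}|D^\omega_{ij}|\le\sum_{\nu<\nu_0}2^{-\nu/2}Z_\nu\le\frac{4L}{r\delta^2}+40\ell .$$

The second bound follows from $\|E^\omega[S]\|\le\|H^\omega\|+\|D^\omega[S]\|$. □

We can now prove the central paving theorem.

**Theorem 1** *Fix an integer $k\ge1$ and $0<\epsilon<1$. There is $N_0(k,\epsilon)$ such that the following holds for $N\ge N_0$ and $1\le L\le\ell^2$. Every $L$-bounded family $H^1,\dots,H^N$ admits a partition of its index set into at most $32000\,\epsilon^{-2}LN^{1/k}$ sets $\mathcal I$ with*

$$\max_\omega\|H^\omega[\mathcal I]\|\le k-1+\epsilon.$$

*Proof* Put

$$p=k+2,\quad R=16\epsilon^{-2}LN^{1/k},\quad M=\lceil\ell^5\rceil,\quad u=M^{p+1},\quad r=\lceil R/u\rceil,\quad\delta^2=2^{-\lceil\sqrt\ell\rceil}.$$

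The estimates below hold for large $N$, uniformly in $L$ and in the family. Note that $M$ and $u$ are bounded by fixed powers of $\ell$, while $\delta^{-1}=N^{o(1)}$ exceeds every fixed power of $\ell$.

*Step 1: forbidden sets.* Form a hypergraph on the indices. Declare $\{i\}\cup J$ an edge if, for some $\omega$, one of the following holds:

- $|J|=k$ and $|H^\omega_{ij}|>\epsilon/2$ for all $j\in J$;
- $|J|=k+1$ and $|H^\omega_{ij}|>\delta$ for all $j\in J$.

Suppose $\mathcal I$ contains no edge. Then each row of $D^\omega[\mathcal I]$ has at most $k$ nonzero entries, and at most $k-1$ of them exceed $\epsilon/2$ in modulus. Hence

$$\|D^\omega[\mathcal I]\|\le k-1+\epsilon/2.\tag{7}$$

In a graph of maximum degree at most $\Delta$, a vertex lies in at most $2\Delta^a$ stars with $a$ leaves. Writing $B$ for edges, we obtain for every $i$

$$\sum_{B\ni i}R^{1-|B|}\le2N\Big(\frac{4L}{\epsilon^2R}\Big)^k+2N\Big(\frac L{\delta^2R}\Big)^{k+1}\le\frac12+2\delta^{-2(k+1)}N^{-1/k}\le1.\tag{8}$$

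The same count shows that the edges through $i$ cover $N^{1+o(1)}\le N^2$ indices.

We now modify the hypergraph. If a set $T$ with $|T|\ge2$ satisfies $\sum_{B\supsetneq T}R^{|T|-|B|}>1$, replace all edges strictly containing $T$ by the single edge $T$. This increases none of the sums in (8). It decreases the total size of the edges, so the process stops.

Every old edge contains a new one, so (7) remains valid. Every new edge lies in an old one, so the bound $N^2$ remains valid. The new edges have sizes between $2$ and $p$, and

$$\sum_{B\supseteq T}R^{|T|-|B|}\le2\quad\text{for every nonempty }T.\tag{9}$$

*Step 2: a first coloring.* Color the indices at random with $r$ colors, and put

$$Y_i=\sum_{B\ni i,\ B\text{ monochromatic}}u^{1-|B|},\qquad q=\lceil\ell^2\rceil.$$

Let $U$ be any set containing $i$ with $|U|\le pq$. Group the edges by $T=B\cap U$, and use (9) and $ur\ge R$. This gives

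$$\sum_{B\ni i}u^{1-|B|}r^{-|B\setminus U|}\le\sum_{i\in T\subseteq U}u^{1-|T|}\sum_{B\supseteq T}(ur)^{|T|-|B|}\le2(1+1/u)^{pq}\le4.\tag{10}$$

Edges $B_1,\dots,B_q$ through $i$ are all monochromatic with probability $r^{1-|B_1\cup\dots\cup B_q|}$. Expand $Y_i^q$ and sum over $B_q,B_{q-1},\dots,B_1$ in turn, applying (10) each time. We get $\mathbb EY_i^q\le4^q$, and so $\mathbb P(Y_i>8)\le2^{-q}$.

Each event $\{Y_i>8\}$ involves at most $N^2$ indices, and each index is involved in at most $N^2$ such events. For $x=N^{-2}$, their contribution to (5) is at most $e^2N^22^{-q}\le x/2$. Also $2r\le N^2$ and $L/(r\delta^2)=o(1)$. Lemma 5 therefore gives a coloring in which every class $S$ satisfies

$$\sum_{i\in B\subseteq S}u^{1-|B|}\le8,\qquad\sum_{j\in S}|E^\omega_{ij}|^2\le17\ell\delta^2,\qquad\|E^\omega[S]\|\le2\ell^2\tag{11}$$

for all $i\in S$ and all $\omega$. Fix such a class. It suffices to divide it into $1000u$ suitable sets, because $1000ur\le2000R$.

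*Step 3: control of the small entries.* By (11), an index lies in at most $8u^{p-1}$ edges inside $S$. Greedy coloring therefore divides $S$ into $m=u^p$ batches so that the elements of each edge inside $S$ lie in distinct batches.

Apply Lemma 4 to these batches and to $P^\omega=(E^\omega[S])^2$. Every union $U$ of one cell per batch satisfies

$$\|E^\omega[U]\|^2\le\|P^\omega[U]\|\le C_0\big(4\ell^4/M+17m\ell^2\delta^2\big)\le\epsilon^2/4.\tag{12}$$

*Step 4: a second coloring from lists.* Take $w=1000u$ new colors. Let each color select one of the $M$ cells in each batch, independently and uniformly.

Fix $a\le p$ cells from distinct batches. The number of colors selecting all of them is binomial with mean $wM^{-a}\ge M$. By the Chernoff bound, it lies between half and twice its mean except with probability $2e^{-M/8}$. There are at most $p(mM)^p$ such tuples of cells, and this number is bounded by a fixed power of $\ell$. We can thus fix selections for which all these estimates hold.

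Now let each index choose, independently and uniformly, one of the colors that selected its cell. It has at least $w/(2M)$ choices. The elements of an edge $B\subseteq S$ lie in distinct batches, so

$$\mathbb P(B\text{ monochromatic})\le2wM^{-|B|}(2M/w)^{|B|}=4(2/w)^{|B|-1}.$$

The factor $M$ has cancelled, which is why (12) costs no further colors. By (11),

$$\sum_{i\in B\subseteq S}\mathbb P(B\text{ monochromatic})\,e^{|B|}\le4e\cdot\frac{2e}{1000}\cdot8<\frac12 .$$

Lemma 2 with $x=1/2$ gives a coloring with no monochromatic edge. Each of its classes satisfies (7) and is contained in a set $U$ satisfying (12). Adding the bounds for $D^\omega$ and $E^\omega$ proves the theorem. □

One more reduction lets us treat tensors with arbitrary $L$.

**Lemma 6** *Let $\mathcal A\in\mathbb T(N_3,L)$, $N\ge\max\{N_3,2\}$ and $M_0=\lceil L/\ell\rceil$. There are a number $L'$ with*

$$1\le L'\le2C_0\ell,\qquad M_0L'\le4C_0L,$$

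*and a partition of $[N_1]$ into $M_0$ sets $V$ with $\|G^\omega[V]\|\le L'$ for all $\omega$. For each $V$, the off-diagonal parts $H^\omega$ of the matrices $G^\omega[V]$ are $L'$-bounded, and $\|G^\omega[\mathcal I]\|\le1+\|H^\omega[\mathcal I]\|$ for $\mathcal I\subseteq V$.*

*Proof* If $L\le\ell$, take $L'=L$. Otherwise, pad the family $G^\omega$ with zero matrices to length $N$. Apply Lemma 4 with $m=\eta=1$ and $M=M_0$, and take $L'=2C_0\ell$.

The matrix $G=G^\omega[V]$ is positive semidefinite with diagonal at most $1$. Hence $|G_{ij}|\le1$, $-I\preceq H^\omega\preceq L'I$, and $\sum_j|G_{ij}|^2=(G^2)_{ii}\le L'$. The last assertion is the triangle inequality. □

**Theorem 2** *For every integer $k\ge1$ and $0<\epsilon<1$ there is a constant $C(k,\epsilon)$ with the following property. For all $N_3\ge1$ and $L\ge1$, every $\mathcal A\in\mathbb T(N_3,L)$ has a partition into at most $C(k,\epsilon)LN_3^{1/k}$ blocks with*

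$$\|\mathcal A_{\mathcal I,:,:}\|_2^2\le k+\epsilon .$$

*For $N_3$ sufficiently large in terms of $k$ and $\epsilon$, the constant can be replaced by $128000\,C_0\epsilon^{-2}$.*

*Proof* Enlarge $N_0$ so that $\ln N_0\ge2C_0$, and put $N=\max\{N_3,N_0\}$. Apply Lemma 6. Since $L'\le\ell^2$, Theorem 1 applies on every set $V$, after padding with zero matrices. The total number of blocks is at most

$$32000\,\epsilon^{-2}M_0L'N^{1/k}\le128000\,C_0\epsilon^{-2}LN^{1/k}.$$

Now use (4) and $N\le N_0N_3$. □

We next turn to the range in which the block norms grow with $N_3$.

**Theorem 3** *Let $N_3\to\infty$, and let $L\ge1$ and $s$ vary so that*

$$\lambda=\ln\frac{s\ln N_3}L\to\infty,\qquad\lambda=o(\ln N_3).\tag{13}$$

*Then $\Psi(N_3,L,s)\le(1+o(1))\lambda^{-1}\ln N_3$.*

*Proof* Put $N=N_3$ and $M=\lceil\lambda^3\rceil$, and apply Lemma 6. Since $L/s=\ell e^{-\lambda}$, we have $M_0\le s$. If $s<M_0M$, then $L'\le4C_0M\ell e^{-\lambda}=o(\ell/\lambda)$, and the sets $V$ already suffice.

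Otherwise put $r=\lfloor s/(M_0M)\rfloor$. Then

$$1\le r\le e^\lambda=N^{o(1)},\qquad L'/r\le8C_0M\ell e^{-\lambda}.$$

Choose $\delta^2=2^{-\nu_0}\in(\lambda^{-3}/2,\lambda^{-3}]$ and work on one set $V$. Each row of $D^\omega$ has at most $d=L'/\delta^2=O(\ell^4)$ nonzero entries.

Fix $\xi>0$ and put $h=\lceil(1+\xi)\ell/\lambda\rceil$. In a random $r$-coloring, let $F_{i,\omega}$ be the event that at least $h$ indices $j$ with $D^\omega_{ij}\ne0$ have the color of $i$. For large $N$,

$$\mathbb P(F_{i,\omega})\le\Big(\frac{ed}{rh}\Big)^h\le\big(O(\lambda^7)e^{-\lambda}\big)^h\le N^{-1-\xi/2}.$$

Take $x=1/(2(r+d+1))=N^{-o(1)}$. Each event involves at most $d+1$ indices, and each index is involved in at most $N(d+1)$ events. Their contribution to (5) is at most $e(d+1)N^{-\xi/2}\le x/2$.

Lemma 5 now gives classes $S$ with

$$\|D^\omega[S]\|\le h-1,\qquad\sum_{j\in S}|E^\omega_{ij}|^2=O(\ell\lambda^{-3})\ \ (i\in S),\qquad\|E^\omega[S]\|=O(\ell).$$

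Apply Lemma 4 with one batch to $(E^\omega[S])^2$. It divides $S$ into $M$ sets $\mathcal I$ with $\|E^\omega[\mathcal I]\|^2=O(\ell^2\lambda^{-3})$. We have used at most $M_0rM\le s$ blocks, and each satisfies $\|G^\omega[\mathcal I]\|\le h+o(\ell/\lambda)$. Since $\ell/\lambda\to\infty$ and $\xi$ is arbitrary, the theorem follows. □

Our blocks may differ in size, so we use TREABK in the following form. If the horizontal blocks have equal Frobenius norms, and so do the lateral blocks, the choice $\gamma_1=\alpha s/\|\mathcal A\|_F^2$, $\gamma_2=\alpha t/\|\mathcal A\|_F^2$ gives exactly Algorithm 1 of [1].

> **Algorithm 1** TREABK with uniform block sampling.
>
> Take partitions $\{\mathcal I_i\}_{i=1}^s$ of $[N_1]$ and $\{\mathcal J_j\}_{j=1}^t$ of $[N_2]$, and steps $\gamma_1,\gamma_2>0$. Start from $\mathcal Z^{(0)}=\mathcal B$ and $\mathcal X^{(0)}\in\mathrm{range}(\mathcal A^\top)$. For $m=0,1,\dots$, draw blocks $\mathcal J$ and $\mathcal I$ independently and uniformly, and set
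>
> $\mathcal Z^{(m+1)}=\mathcal Z^{(m)}-\gamma_2\,\mathcal A_{:,\mathcal J,:}*(\mathcal A_{:,\mathcal J,:})^\top*\mathcal Z^{(m)},$
>
> $\mathcal X^{(m+1)}=\mathcal X^{(m)}-\gamma_1(\mathcal A_{\mathcal I,:,:})^\top*\big(\mathcal A_{\mathcal I,:,:}*\mathcal X^{(m)}-\mathcal B_{\mathcal I,:,:}+\mathcal Z^{(m+1)}_{\mathcal I,:,:}\big).$

The usual convergence argument [1, 7] turns Theorem 2 into a range of step sizes.

**Theorem 4** *Let $0\ne\mathcal A\in\mathbb T(N_3,L)$, and use the partition of Theorem 2 or any refinement of it. Suppose that*

$$b=\max\Big\{1,\ \gamma_1(k+\epsilon),\ \gamma_2\max_j\|\mathcal A_{:,\mathcal J_j,:}\|_2^2\Big\}<2 .$$

*Let $\bar{\mathcal X}=\mathcal A^\dagger*\mathcal B$, let $\sigma$ be the least nonzero singular value of $\mathrm{bcirc}(\mathcal A)$, and put $\rho=1-(2-b)^2\sigma^2\min\{\gamma_1/s,\gamma_2/t\}$. Then $0\le\rho<1$ and*

$$\mathbb E\|\mathcal X^{(m)}-\bar{\mathcal X}\|_F^2\le\rho^m\Big(\|\mathcal X^{(0)}-\bar{\mathcal X}\|_F^2+\frac{2m\gamma_1}{(2-b)s}\|\mathcal A*\bar{\mathcal X}\|_F^2\Big).$$

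*Proof* We have $\gamma_1\sigma^2/s\le b$ and $b(2-b)^2\le1$, so $\rho\ge0$. Put

$$\mathcal W^{(m)}=\mathcal Z^{(m)}-\mathcal B+\mathcal A*\bar{\mathcal X}\in\mathrm{range}(\mathcal A),\qquad\mathcal E^{(m)}=\mathcal X^{(m)}-\bar{\mathcal X}\in\mathrm{range}(\mathcal A^\top).$$

Since $\mathcal A^\top*(\mathcal B-\mathcal A*\bar{\mathcal X})=0$, the first update gives

$$\|\mathcal W^{(m+1)}\|_F^2\le\|\mathcal W^{(m)}\|_F^2-(2-b)\gamma_2\|(\mathcal A_{:,\mathcal J,:})^\top*\mathcal W^{(m)}\|_F^2 .$$

Averaging over $\mathcal J$ and iterating yields $\mathbb E\|\mathcal W^{(m)}\|_F^2\le\rho^m\|\mathcal A*\bar{\mathcal X}\|_F^2$.

With $\mathcal U=\mathcal A_{\mathcal I,:,:}*\mathcal E^{(m)}$ and $\mathcal V=\mathcal W^{(m+1)}_{\mathcal I,:,:}$, the second update gives

$$\begin{aligned}\|\mathcal E^{(m+1)}\|_F^2-\|\mathcal E^{(m)}\|_F^2&\le\gamma_1\big(b\|\mathcal U+\mathcal V\|_F^2-2\langle\mathcal U,\mathcal U+\mathcal V\rangle\big)\\&\le-\gamma_1(2-b)^2\|\mathcal U\|_F^2+\frac{2\gamma_1}{2-b}\|\mathcal V\|_F^2 .\end{aligned}$$

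Here we used $2\langle\mathcal U,\mathcal V\rangle\le(2-b)\|\mathcal U\|_F^2+\|\mathcal V\|_F^2/(2-b)$. Taking expectations,

$$\mathbb E\|\mathcal E^{(m+1)}\|_F^2\le\rho\,\mathbb E\|\mathcal E^{(m)}\|_F^2+\frac{2\gamma_1}{(2-b)s}\,\rho^{m+1}\|\mathcal A*\bar{\mathcal X}\|_F^2 ,$$

and induction finishes the proof. □

**Remark 1** Theorems 2 and 3 also give partitions of the lateral slices, by applying them to a multiple of $\mathcal A^\top$.

**Remark 2** If $N_1=s\tau$, blocks of exactly $\tau$ slices cost at most a factor $2$ in the squared norm. Fill a smallest block up to size $\tau$ from a largest other block, set it aside, and repeat. Each new block lies in the union of two old ones. Suppose the horizontal slices have equal Frobenius norms and $s\ge C(k,\epsilon)LN_3^{1/k}$. Then the parameter of [1] can be made to satisfy $\beta_{\mathcal I}\le2(k+\epsilon)s/\|\mathcal A\|_F^2$.

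## 4 Extremal examples

One family of perfectly conditioned tensors shows that the bounds of Theorems 2 and 3 are sharp.

### 4.1 The block norms

**Lemma 7** *Let $h,n,M$ be positive integers with $\binom{nh-1}{h-1}\le\lfloor N_3/2\rfloor+1$. There is a tensor $\mathcal A\in\mathbb R^{nhM\times n\times N_3}$ with the following properties.*

1. *In each Fourier slice the rows are coordinate vectors, and each coordinate vector occurs $hM$ times.*
2. *Any $h$ rows coincide in some Fourier slice.*

*Consequently, $\Psi(N_3,L,s)\ge h$ whenever $L\ge hM$ and $s\le nM$.*

*Proof* Index the rows by $[nh]\times[M]$. Assign the partitions of Lemma 3 to the frequencies $0,\dots,\lfloor N_3/2\rfloor$, using each at least once. Let row $(a,j)$ of $\hat A_\omega$ be the $c$th coordinate vector when $a$ lies in the $c$th set of the partition assigned to $\omega$. Put $\hat A_{N_3-\omega}=\hat A_\omega$ for the remaining frequencies, so that $\mathcal A$ is real.

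Property 1 is immediate, and it gives $\mathcal A\in\mathbb T(N_3,hM)$. The first coordinates of any $h$ rows lie in an $h$-element subset of $[nh]$, which gives property 2. Finally, a partition into at most $nM$ blocks has a block with at least $h$ rows. By property 2 and (4), its squared norm is at least $h$. □

**Theorem 5** *(a) If $k\ge1$ is an integer, $L\ge k+1$ and $s\le LN_3^{1/k}/(44(k+1))$, then $\Psi(N_3,L,s)\ge k+1$.*

*(b) If (13) holds and $L\ge\lambda^{-1}\ln N_3$, then $\Psi(N_3,L,s)\ge(1-o(1))\lambda^{-1}\ln N_3$.*

*Proof* Given an integer $1\le h\le L$, put $M=\lfloor L/h\rfloor\ge L/(2h)$ and $n=\lceil s/M\rceil$. It suffices to check the binomial condition of Lemma 7.

(a) Take $h=k+1$. The condition is trivial if $n=1$. Otherwise $n\le2s/M\le4hs/L$, and

$$\binom{nh-1}k\le(2en)^k\le(8ehs/L)^k\le N_3/2 .$$

(b) Fix $0<\xi<1$ and take $h=\lfloor(1-\xi)\lambda^{-1}\ln N_3\rfloor$. For large $N_3$ we have $n\le1+2e^\lambda/\lambda\le e^{\lambda-1}$. Hence

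$$\binom{nh-1}{h-1}\le(en)^h\le N_3^{1-\xi}\le N_3/2 .\qquad\square$$

This completes the proofs of (2) and (3). In particular, fix $a>0$ with $1/a$ not an integer, and let $L\ge\lceil1/a\rceil$. Then

$$\lim_{N_3\to\infty}\Psi\big(N_3,L,\lceil LN_3^a\rceil\big)=\lceil1/a\rceil .$$

### 4.2 The step size

For $L=k+1$, the obstruction makes the iteration itself diverge.

**Theorem 6** *Let $k\ge1$ be an integer, let $1\le s\le N_3^{1/k}/11$, and let $\tau$ be a positive multiple of $k+1$. There is $\mathcal A\in\mathbb T(N_3,k+1)$ with $N_1=s\tau$ and the following property. For $\mathcal B=0$, every partition into $s$ horizontal blocks, every $\gamma_1>2/(k+1)$ and almost every $\mathcal X^{(0)}$, Algorithm 1 satisfies $\|\mathcal X^{(m)}\|_F\to\infty$ almost surely.*

*Proof* Put $h=k+1$. Since $(2es)^k\le N_3/2$, Lemma 7 applies with $n=s$ and $M=1$. Let $\mathcal A$ be the slicewise direct sum of $\tau/h$ copies of that tensor. Its Fourier slices have full column rank, so every $\mathcal X^{(0)}$ is admissible. Moreover $\mathcal Z^{(m)}=0$ for all $m$.

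Some block contains $h$ rows of the first copy. At some frequency $\omega$ these rows all equal the same coordinate vector, say the $c$th, and no other row does. Row $c$ of the $\omega$th Fourier slice of $\mathcal X^{(m)}$ is therefore multiplied by $1-\gamma_1h<-1$ whenever this block is drawn, and is unchanged otherwise. That row is nonzero for almost every $\mathcal X^{(0)}$, and the block is almost surely drawn infinitely often. □

The horizontal slices in this example have Frobenius norm $1$. With blocks of size $\tau$, the original method of [1] thus diverges for $\alpha>2\tau/(k+1)$, however the slices are grouped.

### 4.3 Multi-paving

For general contractions, the number of blocks needed to pave $N$ matrices simultaneously grows linearly in $N$ [10]. Theorem 1 shows how a bound on the entries changes the exponent.

**Corollary 1** *Fix an integer $k\ge1$ and numbers $\theta,\varepsilon$ with $(k-1)\theta<\varepsilon<k\theta\le1$. Consider $N$ Hermitian contractions of any common size, with zero diagonals and entries of modulus at most $\theta$. The worst-case number of blocks needed to make all their diagonal blocks have norm at most $\varepsilon$ is $\Theta(N^{1/k})$, with constants depending only on $\theta$ and $\varepsilon$.*

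*Proof* After division by $\theta$, the family is $\theta^{-2}$-bounded. Theorem 1 with $\epsilon=\varepsilon/\theta-(k-1)$ gives the upper bound, after padding if $N$ is small.

For the lower bound, let $h=k+1$, and let $n$ be the largest integer with $\binom{nh-1}k\le N$. Then $n=\Theta(N^{1/k})$. For each partition in Lemma 3, take the matrix with entry $\theta$ between distinct indices in the same set and $0$ elsewhere. Its norm is $k\theta\le1$. Any partition of $[nh]$ into $n$ blocks has a block with at least $h$ indices. On that block one of these matrices has norm at least $k\theta>\varepsilon$. □

## 5 Conclusion

For horizontal slices of spectral norm at most $1$ and $L\ge k+1$, any fixed target strictly between $k$ and $k+1$ for the squared block norms costs order $LN_3^{1/k}$ blocks in the worst case. For Algorithm 1 on $\mathbb T(N_3,k+1)$, order $N_3^{1/k}$ blocks are also necessary and sufficient to guarantee convergence with a fixed row step in $(2/(k+1),2/k)$, given an admissible column step.

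Our constants are large, and we do not claim that computing these partitions is economical for a single system. Two questions remain open here: whether the factor $2$ for blocks of equal size can be removed, and what the leading constant of $\Psi$ is when $L/s$ is comparable to $\ln N_3$.
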